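# Systems of generalized Sylvester equations: structured backward stability and high relative accuracy in time nearly linear in the number of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a nonsingular system of $r$ generalized Sylvester and $\star$-Sylvester equations can be solved in time nearly linear in $r$. The coefficients are $n\times n$ matrices of $b$-bit Gaussian integers. The cost is the expected number of bit operations of a randomized, variable-precision algorithm whose output is always correct. If no coefficient matrix is zero, we compute at cost $\widetilde O(n^3r(b+t))$ an exact solution of a system in which each of the $5r$ coefficients has been changed by a relative amount of at most $2^{-t}$ in norm. The solution is returned in factored form, with significands whose length does not depend on $r$. If it is stored entry by entry, significands of $\Omega(rt)$ bits can be necessary. We also compute every entry of the solution of the unperturbed system with relative error $2^{-t}$, whatever the condition number, at cost $(2n)^{O(1)}\widetilde O(r(b+t))$.

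## 1 Introduction

A *system of generalized Sylvester and $\star$-Sylvester equations* has the form

$$A_kX_{\alpha_k}^{s_k}B_k-C_kX_{\beta_k}^{s'_k}D_k=E_k,\qquad k=1,\dots,r. \tag{1}$$

Here the coefficients and the unknowns $X_1,\dots,X_r$ are complex $n\times n$ matrices, $s_k,s'_k\in\{1,\star\}$, and $\star$ is either the transpose or the conjugate transpose. The system is *nonsingular* if it has a unique solution for every right-hand side. The central case is the *periodic* one, in which equation $k$ links $X_k$ to $X_{k+1}$ and the last equation links $X_r$ to $X_1$.

Byers and Rhee [3] treated periodic systems without $\star$. De Terán, Iannazzo, Poloni and Robol [6] characterized the nonsingular systems (1) and gave an $O(n^3r)$ algorithm of Bartels–Stewart type; see [5] for conjugated unknowns. That algorithm is backward stable for the vectorized system of order $n^2r$. In [6, §8.6] the authors raise the question of a stronger property. We say that $\widehat X_1,\dots,\widehat X_r$ have *structured backward error at most $\delta$* if

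$$(A_k+\Delta A_k)\widehat X_{\alpha_k}^{s_k}(B_k+\Delta B_k)-(C_k+\Delta C_k)\widehat X_{\beta_k}^{s'_k}(D_k+\Delta D_k)=E_k+\Delta E_k \tag{2}$$

for all $k$, with $\|\Delta S\|\le\delta\|S\|$ for each of the $5r$ coefficients $S$.

As they point out, algorithms of this type lack the property even for one Sylvester equation. Higham [11] showed that the structured backward error can be much larger than the relative residual when the solution is ill conditioned, and Fasi and Hashemi [10] study when ill-conditioned solutions occur. For systems the difficulty grows with $r$, since the condition numbers of the $X_k$ and of the system can be exponential in $r$. Exact arithmetic, or a working precision proportional to $r$, overcomes it at a cost quadratic in $r$.

The first contribution of this paper is an algorithm that attains (2) with $\delta=2^{-t}$ in $\widetilde O(n^3r(b+t))$ expected bit operations, for every nonsingular system with nonzero $b$-bit Gaussian integer coefficients (Theorem 6). Up to logarithmic factors, this is the cost of $n^3r$ operations on numbers of $b+t$ bits. Each unknown is returned as a diagonal matrix between two well-conditioned factors.

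The second contribution shows that the usual output format has to be abandoned. For some periodic systems with $n=2$, floating point matrices satisfying (2) need significands of $\Omega(rt)$ bits (Theorem 7). This holds whichever algorithm produces them.

The third contribution concerns forward errors. For every nonsingular system with Gaussian integer coefficients, each entry of the solution can be computed to $t$ significant bits in expected time polynomial in $n$ and nearly linear in $r(b+t)$ (Theorem 8). No condition number appears in the cost. We know of no earlier algorithm for (1) that has this guarantee, or that of Theorem 6, at a cost subquadratic in $r$.

Our algorithms use long numbers for a few unknowns and short numbers for most of them. Halving the precision along a recursion is familiar from fast gcd and radix conversion algorithms [2]. The problem here is to decide what a short approximation should retain. For Theorem 6 we retain a rank-revealing decomposition in the sense of Demmel et al. [9], which we update using graded factorizations [16] and random mixing [7]. For Theorem 8 we retain a basis of smallest values, maintained by random insertion. Bases of minimum weight were used for numerical stability by Vavasis [17], and our cost analysis is related to [14] and to the backwards analysis of randomized incremental algorithms. General background on high relative accuracy is in [8].

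Throughout, $\|\cdot\|$ is the spectral norm, $\mathrm i$ is the imaginary unit, and $\widetilde O$ hides powers of $\log(nr(b+t))$. Constants in $O(\cdot)$ are absolute. A *$b$-bit* Gaussian integer has modulus at most $2^b$, where $b\ge1$. Floating point data take this form after scaling, and $b$ then includes their exponent range. *Cost* means the expected number of bit operations of a randomized algorithm whose output is always correct. Arithmetic operations, gcds and elementary functions on $\ell$-bit numbers cost $\widetilde O(\ell)$ [2].

Section 2 describes two applications and Section 3 collects the tools. The main results are stated in Section 4. They are proved in Section 7, after the two underlying algorithms have been developed in Sections 5 and 6. Section 8 lists some open questions.

## 2 Applications

Consider the decoupling of a product of block triangular matrices [6, §2], with $n\times n$ blocks. Let

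$$M_k=\begin{bmatrix}A_k&-E_k\\0&D_k\end{bmatrix},\qquad Y_k=\begin{bmatrix}I&X_k\\0&I\end{bmatrix},\qquad Y_{r+1}=Y_1 .$$

The matrices $Y_{k+1}^{-1}M_kY_k$ are block diagonal exactly when $A_kX_k-X_{k+1}D_k=E_k$ for all $k$. Suppose that (2) holds for this system with $\delta\le1/2$. Multiply (2) by $(I+\Delta C_k)^{-1}$ on the left and by $(I+\Delta B_k)^{-1}$ on the right. This shows that the computed matrices exactly decouple block triangular factors in which each block has relative error $O(\delta)$. A small residual only gives a perturbation of $E_k$ proportional to the largest $\|X_j\|$, which may be exponential in $r$.

The forward error result is proved for arbitrary block systems with two block unknowns per equation (Proposition 14). A banded matrix with half-bandwidth $q\ge1$ is of this kind. Pad it with an identity matrix, group the rows in blocks of $2q$, and group the columns in the same way after a cyclic shift by $q$. Hence every component of the solution of a nonsingular $b$-bit integer system of order $m$ and fixed bandwidth can be computed to $t$ significant bits at cost $\widetilde O(m(b+t))$.

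## 3 Rank-revealing decompositions and multiplicative errors

**Definition 1.** A *rank-revealing decomposition* (RRD) is an unevaluated product $U\Sigma V$ such that $\Sigma$ is diagonal, its diagonal entries are integer powers of two, and $\|U^{\pm1}\|,\|V^{\pm1}\|\le(2n)^{c_0}$. The matrix $\Sigma$ is stored through its exponents. The absolute constant $c_0$ is the one given by the proof of Lemma 9.

**Definition 2.** We write $Y\sim_\varepsilon X$ if $Y=(I+F)X(I+G)+\Delta$ with $\|F\|,\|G\|,\|\Delta\|\le\varepsilon$.

**Definition 3.** A map $\Phi(X)=PX^sQ+H$, with $s\in\{1,\star\}$, has *weight at most $\ell$* (an integer $\ell\ge1$) if $2^\ell P$, $2^\ell Q$, $2^\ell H$ have Gaussian integer entries and $\|P^{\pm1}\|,\|Q^{\pm1}\|,\|H\|\le2^\ell$.

The bounds in the next lemma do not involve the norm or the condition number of $X$.

**Lemma 4.**

(a) Let $\varepsilon,\varepsilon'\le1/4$. If $Y\sim_\varepsilon X$, then $X\sim_{2\varepsilon}Y$. If also $Z\sim_{\varepsilon'}Y$, then $Z\sim_{2(\varepsilon+\varepsilon')}X$.

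(b) If $\Phi$ has weight at most $\ell$, $Y\sim_\varepsilon X$ and $\varepsilon\le2^{-2\ell}$, then $\Phi(Y)\sim_{2^{5\ell}\varepsilon}\Phi(X)$.

(c) A composition of $m$ maps of weight at most $w$ has weight at most $2mw$. It can be computed exactly at cost $\widetilde O(n^3mw)$.

*Proof.* Part (a) follows by solving for $X$ and by substitution, using $(1\pm\frac14)^{\pm2}<2$.

For (b), the relation $\sim_\varepsilon$ is preserved by $\star$, so we may take $s=1$. With $F'=PFP^{-1}$ and $G'=Q^{-1}GQ$,

$$\Phi(Y)=(I+F')\Phi(X)(I+G')+\bigl(P\Delta Q-F'H-HG'-F'HG'\bigr).$$

Here $\|F'\|,\|G'\|\le2^{2\ell}\varepsilon\le1$, and the last bracket has norm at most $(2^{2\ell}+3\cdot2^{3\ell})\varepsilon\le2^{5\ell}\varepsilon$.

In (c), the two outer coefficients of the composition are products of $m$ matrices. Its constant term is a sum of products of $1,3,\dots,2m-1$ matrices. This gives the weight. The cost is attained by composing the two halves recursively. $\square$

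From now on $\Omega$ denotes a fresh random $n\times n$ matrix with independent entries uniform in $\{1,\dots,q\}$, where $q$ is the power of two in $[32n^2,64n^2)$. Thus $\|\Omega\|\le64n^3$.

**Lemma 5.** Fix $M,T\in\mathbb C^{n\times n}$ with $T$ invertible. Each of the following holds with probability at least $31/32$:

(a) $\|(M+\Omega)^{-1}\|\le2n$;

(b) all leading principal submatrices of $T\Omega$ have inverses of norm at most $2n\|T^{-1}\|$.

*Proof.* Let $a\neq 0$ be a fixed row vector, $c$ a fixed scalar, and $\omega$ a column of $\Omega$. Some entry of $a$ has modulus at least $\|a\|/\sqrt n$. Conditioning on all entries of $\omega$ except the corresponding one gives

$$\Pr\bigl(|a\omega+c|<\|a\|/(2\sqrt n)\bigr)\le1/q. \tag{3}$$

Take one of the matrices in the statement, condition on all its columns but one, and choose a unit vector orthogonal to those columns. Its inner product with the remaining column has the form $a\omega+c$, with $\|a\|\ge\sigma$. Here $\sigma=1$ in (a) and $\sigma=\|T^{-1}\|^{-1}$ in (b).

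There are at most $n^2$ columns to consider. So, with probability at least $1-n^2/q$, each is at distance at least $\sigma/(2\sqrt n)$ from the span of the others. The norms of the rows of the inverse are the reciprocals of these distances. $\square$

Let $M_j$ be the leading $j\times j$ submatrix of $M$. If $K\ge 2n$ bounds $\|M\|$ and all $\|M_j^{-1}\|$, then the factorization $M=LR$ without pivoting satisfies

$$\|L^{\pm1}\|,\ \|R^{\pm1}\|\le K^{O(1)}. \tag{4}$$

Indeed, up to trailing zeros, column $j$ of $R^{-1}$ is $M_j^{-1}e_j$ and row $j$ of $L^{-1}$ is $R_{jj}e_j^{\mathsf T}M_j^{-1}$. The Schur complement $R_{jj}$ has modulus at most $K+K^3$. Finally, $L=MR^{-1}$ and $R=L^{-1}M$.

We use the following standard facts [12]. Let $\ell\ge\log_2(2n)$, and suppose that the matrices involved, and the inverses of those to be factored or inverted, have norm $2^{O(\ell)}$. Then products, inverses and QR factors can be computed with absolute error $2^{-c\ell}$, for any fixed $c$, by $O(n^3)$ operations on $O(\ell)$-bit numbers. Only $O(\ell)$ bits of each input entry are read. The same holds for the factors in (4) when $K=2^{O(\ell)}$, because rounding errors in a Schur complement are additive perturbations of $M$.

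At the same cost we can *check* a bound on the norm of a matrix or of its inverse, using Frobenius norms and residuals. By this we mean a test that accepts if the bound holds, and accepts only if it holds within a factor $2n$.

## 4 Main results

The *graph* of (1) has the unknowns as vertices and the equations as edges; loops and multiple edges are allowed. We call the system *balanced* if every connected component has as many edges as vertices. Every nonsingular system is balanced, by counting dimensions [6, §5.1].

Each component of a balanced graph contains exactly one cycle. We orient this cycle cyclically and all other edges away from it, so that each vertex is the head of exactly one edge.

**Theorem 6.** Let (1) be a balanced system with $b$-bit Gaussian integer entries, and let $t\ge1$. At cost $\widetilde O(n^3r(b+t))$ one can compute unevaluated products $\widehat X_j=U_j\Sigma_jV_j$ that satisfy (2) exactly, with

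$$\|\Delta S\|\le2^{-t}\max\{1,\|S\|\}\quad\text{for every coefficient }S.$$

The entries of $U_j,V_j$ have $t+O(\log 2n)$ bits, and $\|U_j^{\pm1}\|,\|V_j^{\pm1}\|\le(2n)^{O(1)}$. Each $\Sigma_j$ is diagonal, with diagonal entries $2^e$ for integers $|e|=O(r(b+t+\log n))$. In particular, if no coefficient matrix is zero, the structured backward error is at most $2^{-t}$.

Thus factors stored with unit roundoff $u$ give structured backward error $(2n)^{O(1)}u$, independently of $r$. Multiplying them out exactly gives entries of $O(r(b+t+\log n))$ bits. The next result shows that this growth with $r$ cannot be avoided.

**Theorem 7.** There is a constant $t_0$ with the following property. For all even $t\ge t_0$ and all even $r\le2^{t/2}$, there is a nonsingular periodic system without $\star$, with $n=2$ and nonzero $O(t)$-bit Gaussian integer coefficients, such that the following holds. Suppose that $\widehat X_1,\dots,\widehat X_r$ have structured backward error at most $2^{-t}$, and let $1\le j\le r/2$. If the real and imaginary parts of the entries of $\widehat X_{j+1}$ are binary floating point numbers with $p$-bit significands, then $p\ge jt/5$.

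For these systems, merely writing down such a solution in floating point format takes $\Omega(r^2t)$ bits.

**Theorem 8.** Let (1) be a nonsingular system with $b$-bit Gaussian integer entries and solution $X_1,\dots,X_r$, and let $t\ge1$.

(a) The real and imaginary parts of all entries of all $X_j$ can be computed, each with relative error at most $2^{-t}$, at cost $(2n)^{O(1)}\widetilde O(r(b+t))$. In particular, zeros are found exactly.

(b) At cost $(2n)^{O(n)}\widetilde O(r(b+t))$ one can compute floating point matrices $U_j,\Sigma_j,V_j$, with $\Sigma_j$ diagonal and significands of $t+O(n)$ bits, such that

$$U_j\Sigma_jV_j=(I+F_j)X_j(I+G_j),\qquad\|F_j\|,\|G_j\|\le2^{-t}.$$

Part (b) is of interest for small $n$. Its output has the same rank as $X_j$, and the same singular values up to a relative error $O(2^{-t})$. It satisfies (2) with $\delta=2^{1-t}$ and $\Delta E_k=0$.

## 5 Following an orbit with decreasing precision

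In this section $\ell\ge\log_2(2n)$. All exponents in our RRDs will have $O(\log(nr(b+t)))$ bits, so operations on them are absorbed in the $\widetilde O$ notation.

### 5.1 One step

The first lemma moves the ill-conditioning of two outer factors into the diagonal one. The precision it needs does not depend on the range of the diagonal entries.

**Lemma 9.** Let $X=S\Theta T$, where $\|S^{\pm1}\|,\|T^{\pm1}\|\le2^{O(\ell)}$ and $\Theta$ is diagonal with powers of two on the diagonal. At cost $\widetilde O(n^3\ell)$ one can compute an RRD $\widehat X=(I+F)X(I+G)$ with $\|F\|,\|G\|\le2^{-\ell}$. Up to order, its exponents differ from those of $\Theta$ by $O(\ell)$.

*Proof.* After a permutation, the diagonal of $\Theta$ is nonincreasing. Then $L\mapsto\Theta L\Theta^{-1}$ does not increase the modulus of any entry of a lower triangular matrix. The same is true of $R\mapsto\Theta^{-1}R\Theta$ for upper triangular matrices.

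Let $K\ge2n$ bound $\|S^{\pm1}\|$ and $\|T^{\pm1}\|$, and suppose that $\Omega$ satisfies Lemma 5(b) for $T$. Form an LU and a QR factorization,

$$T\Omega=LR_1,\qquad S(\Theta L\Theta^{-1})=UR_2,$$

and put $R=(\Theta^{-1}R_2\Theta)R_1$. By (4), and the preceding observation applied to the triangular factors and their inverses,

$$X\Omega=U\Theta R,\qquad U\text{ unitary},\quad R\text{ upper triangular},\quad\|R^{\pm1}\|\le K^{O(1)}. \tag{5}$$

Choose a diagonal matrix $\Gamma$ of powers of two with $1/2\le|R_{ii}|/\Gamma_{ii}\le2$. Then

$$X=U\Sigma V,\qquad\Sigma=\Theta\Gamma,\qquad V=\Gamma^{-1}R\,\Omega^{-1}.$$

We claim that $V$ is well conditioned, independently of $K$, with probability at least $29/32$. For the analysis only, take a singular value decomposition $X=S_0\Theta_0T_0$. With that probability, $\Omega$ satisfies Lemma 5(b) for both $T$ and $T_0$, and $\|\Omega^{-1}\|\le2n$. The derivation of (5) did not use that the diagonal entries are powers of two. It therefore also gives $X\Omega=U_0\Theta_0R_0$, with $\|R_0^{\pm1}\|\le(2n)^{O(1)}$.

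By uniqueness of the QR factorization, $\Gamma^{-1}R=JR_0$ for a diagonal matrix $J$. Comparing diagonal entries shows that $\|J^{\pm1}\|\le(2n)^{O(1)}$. Hence $\|V^{\pm1}\|\le(2n)^{O(1)}$, as claimed.

The algorithm carries out these factorizations with $O(\ell)$ bits. It checks the bounds on $L^{\pm1}$, $R_1^{\pm1}$, $\Omega^{-1}$ and $V^{\pm1}$, and draws a new $\Omega$ if the elimination leaves the permitted range or a check fails. The first checks certify that the leading submatrices of $T\Omega$ have inverses of norm $2^{O(\ell)}$. Conjugation by $\Theta$ does not amplify entrywise errors. So the computed $\widehat U,\widehat V$ are within $2^{-c\ell}$ of $U,V$, for any prescribed constant $c$. Take $I+F=\widehat UU^{-1}$ and $I+G=V^{-1}\widehat V$. $\square$

**Lemma 10.** Given an RRD $X$ and a map $\Phi$ of weight $O(\ell)$, one can compute an RRD $\widehat Y\sim_{2^{-\ell}}\Phi(X)$ at cost $\widetilde O(n^3\ell)$. Only $O(\ell)$ bits of each entry of the outer factors of $X$ are read. The largest absolute value of an exponent grows by $O(\ell)$ at most.

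*Proof.* Since $X^\star$ is again an RRD, we may assume that $\Phi(X)=PXQ+H$ with $X=U\Sigma V$. Put $S=PU$ and $T=VQ$. Choose a power of two $\eta=2^{-O(\ell)}$ so small that $\|\eta S\Omega T\|\le2^{-\ell-2}$ for every $\Omega$, and let $J=S^{-1}HT^{-1}+\eta\Omega$. Then

$$Y:=S(\Sigma+J)T=\Phi(X)+\eta S\Omega T.$$

Let $\Theta$ be diagonal with $\Theta_{ii}=\max\{\Sigma_{ii},1\}$, and put $M=(\Sigma+J)\Theta^{-1}$. We have $\|M\|\le1+\|J\|$ and

$$M^{-1}=I+(\Theta-\Sigma-J)(\Sigma+J)^{-1}.$$

By Lemma 5(a), $\|(\Sigma+J)^{-1}\|\le2n/\eta$ with probability at least $31/32$. Since $\|\Theta-\Sigma\|\le1$, this gives $\|M^{-1}\|\le2^{O(\ell)}$. We check this bound and redraw $\Omega$ if necessary. Now apply Lemma 9 to $Y=(SM)\Theta T$ with accuracy $2^{-\ell-2}$, and conclude by Lemma 4(a). $\square$

### 5.2 A whole orbit

By Lemma 4, the number of bits lost along an orbit is at most proportional to the number of steps. So a point from which only a short stretch will be computed need not be known to many bits.

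**Lemma 11.** Let $X_{k+1}=\Phi_k(X_k)$ for $1\le k<m$, where each $\Phi_k$ has weight at most $w$ and $w\ge\log_2(2n)$. Put $\varepsilon_j=2^{-12jw}$. Given an RRD $\widehat X_1\sim_{\varepsilon_m}X_1$, one can compute RRDs $\widehat X_k\sim_{\varepsilon_1}X_k$ for all $k\le m$ at cost $\widetilde O(n^3mw)$.

*Proof.* There is nothing to do for $m=1$. Otherwise let $j=\lceil m/2\rceil$ and compute $\Psi=\Phi_j\circ\dots\circ\Phi_1$, which has weight at most $2jw$. By Lemma 4(b), $\Psi(\widehat X_1)\sim_{2^{10jw}\varepsilon_m}X_{j+1}$. Lemma 10, with $\ell=12mw$, gives an RRD $\widehat X_{j+1}\sim_{\varepsilon_m}\Psi(\widehat X_1)$. Since

$$2(2^{10jw}+1)\varepsilon_m\le\varepsilon_{m-j},$$

we have $\widehat X_{j+1}\sim_{\varepsilon_{m-j}}X_{j+1}$. We can therefore recurse on $X_1,\dots,X_j$ and on $X_{j+1},\dots,X_m$. There are $O(\log m)$ levels, each of total cost $\widetilde O(n^3mw)$. $\square$

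### 5.3 Closing the orbit

To start the recursion we solve one equation to very high precision. This requires a diagonalization whose cost is nearly linear in the number of bits. The eigenvalue algorithm of [1] needs a higher power of that number (see [4] for recent progress on its precision requirements). We therefore assemble what we need from three published results.

- **Regularization** [1, Th. 3.6]. Let $\|M\|\le1$, let $0<\gamma<1/2$, and let $G$ have independent centered complex Gaussian entries of variance $1/n$. With probability at least $1/2$, we have $\|G\|\le4$, and both the eigenvector condition number of $M+\gamma G$ and the reciprocal of its smallest eigenvalue gap are at most $(2n/\gamma)^{O(1)}$.
- **Characteristic polynomial** [13]. For an integer matrix of order $n$ with $\ell$-bit entries, a Monte Carlo algorithm computes it in $\widetilde O(n^{2.7}\ell)$ bit operations.
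- **Roots** [15]. All complex roots of an integer polynomial of degree $n$ with $\tau$-bit coefficients can be isolated in discs of radius $2^{-p}$ in $\widetilde O(n^3+n^2\tau+np)$ bit operations.

**Lemma 12.** Let $M$ have $O(\ell)$-bit fixed point entries. At cost $\widetilde O(n^3\ell)$ one can compute $W$ and a diagonal $\Lambda$, with $O(\ell)$-bit entries, such that $\|W^{\pm1}\|\le2^{O(\ell)}$ and $\|M-W\Lambda W^{-1}\|\le2^{-\ell}$.

*Proof.* After scaling, and enlarging $\ell$ by a constant factor, we may assume $\|M\|\le1$. Let $M'=M+2^{-\ell-3}G$, and suppose that the regularization succeeds. Let $\lambda_i$ be the eigenvalues of $M'$, and let $W_0$ be a matrix of unit eigenvectors $w_i$. Some known $K=2^{O(\ell)}$, with $K\ge2^\ell$, bounds $\|W_0^{\pm1}\|$ and the reciprocal gap. Let $\varepsilon=K^{-c}$ for a large constant $c$.

We sample $G$ by the Box–Muller formula with $O(\ell)$ bits. Outside an event of negligible probability, this gives a fixed point matrix $M''$ within $\varepsilon^4$ of $M'$. By the Bauer–Fike theorem and continuity, the eigenvalues of $M''$ match the $\lambda_i$ to within $K^2\varepsilon^4$.

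The eigenvalues of $M''+3\mathrm iI$ are exactly the eigenvalues in the upper half-plane of its real $2n\times2n$ representation. After scaling to integers, the characteristic polynomial of that representation has $O(n\ell)$-bit coefficients. Using the last two cited results and a shift by $\varepsilon$, we obtain in $\widetilde O(n^3\ell)$ bit operations numbers $z_j$ with $\varepsilon/2\le|z_j-\lambda_j|\le2\varepsilon$.

Let $\omega$ be a column of $\Omega$. The rows $y_i$ of $W_0^{-1}$ have norm at least $1$. By (3), with probability at least $31/32$, all $|y_i\omega|\ge1/(2\sqrt n)$. In the sum

$$(M'-z_jI)^{-1}\omega=\sum_i\frac{y_i\omega}{\lambda_i-z_j}\,w_i,$$

the term $i=j$ then has norm at least $1/(4\sqrt n\,\varepsilon)$. The other terms contribute $K^{O(1)}$, with an exponent independent of $c$. So the normalized sum is within $K^{O(1)}\varepsilon$ of a unit eigenvector.

All $n$ vectors can be computed with $O(n^3)$ operations on $O(\ell)$-bit numbers, by one Hessenberg reduction of $M''$ followed by plane rotations for each shift. Take them as the columns of $W$, and let $\Lambda=\operatorname{diag}(z_j)$. For large $c$, the required bounds hold.

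An attempt thus succeeds with probability bounded below by a constant. We stop each attempt at its time bound, check the two inequalities, and repeat if necessary. Starting with $2\ell$ in place of $\ell$ absorbs the slack in the check. $\square$

**Lemma 13.** Let $\Phi$ have weight at most $\ell$. At cost $\widetilde O(n^3\ell)$ one can compute an RRD $\widehat X$, with exponents $O(\ell)$, such that for some matrix $X$,

$$\widehat X\sim_{2^{-\ell}}X\qquad\text{and}\qquad X\sim_{2^{-\ell}}\Phi(X).$$

*Proof.* Let $\Phi(X)=PX^sQ+H$ and $\eta=2^{-4\ell-4}$. A real number $\theta\in[1,1+\eta]$ will be chosen below.

*Case $s=1$.* Lemma 12 gives $\widetilde P=W_1\operatorname{diag}(\lambda_i)W_1^{-1}$ and $\widetilde Q=W_2\operatorname{diag}(\mu_j)W_2^{-1}$ within $\eta$ of $P$ and $Q$. The equation $X=\theta\widetilde PX\widetilde Q+H$ is solved by

$$X=W_1YW_2^{-1},\qquad y_{ij}=\frac{(W_1^{-1}HW_2)_{ij}}{1-\theta\lambda_i\mu_j}.$$

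Put $I+F=\theta\widetilde PP^{-1}$ and $I+G=Q^{-1}\widetilde Q$.

*Case $s=\star$.* Let $\widetilde R=W\Lambda W^{-1}$ be within $\eta$ of $R=PQ^\star$. The substitution $X=WYW^\star Q$ turns $X=\theta\widetilde RQ^{-\star}X^\star Q+H$ into $Y=\theta\Lambda Y^\star+(h_{ij})$, where $(h_{ij})=W^{-1}HQ^{-1}W^{-\star}$. This is solved by

$$y_{ij}=\frac{h_{ij}+\theta\lambda_ih_{ji}^\star}{1-\theta^2\lambda_i\lambda_j^\star}.$$

Put $I+F=\theta\widetilde RR^{-1}$ and $G=0$.

In both cases $X=(I+F)PX^sQ(I+G)+H$, with $\|F\|,\|G\|\le2^{2\ell+2}\eta$. Hence

$$X=(I+F)\Phi(X)(I+G)-(FH+HG+FHG),$$

and $X\sim_{2^{-\ell}}\Phi(X)$.

The denominators have the form $1-\theta^az$, with $a\in\{1,2\}$ and $n^2$ known numbers $z$. Take at least $2n^2$ candidates for $\theta$, equally spaced at distance $\eta'=2^{-O(\ell)}$. For each $z$, at most one candidate has $|1-\theta^az|<\eta'/16$. Indeed, two such candidates would force $|z|<1/8$, and then $|\theta^az|<1/2$. So a random candidate makes all denominators at least $\eta'/16$ in modulus with probability at least $1/2$, and we repeat until it does.

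Now $\|X\|\le2^{O(\ell)}$, and we can compute a fixed point matrix $X'$ within $2^{-\ell-2}$ of $X$. Apply Lemma 10, with accuracy $2^{-\ell-2}$, to the map $Z\mapsto Z+X'-I$ at $Z=I$. The result is the required $\widehat X$. $\square$

## 6 Avoiding cancellation with bases of smallest values

For the forward error result the coefficients may be singular and cannot be perturbed. Moreover, an entry may be exponentially smaller than its neighbours. We need a different method, which does not use the Kronecker structure.

**Proposition 14.** Let

$$M_kx_{\alpha_k}+M'_kx_{\beta_k}=g_k,\qquad k=1,\dots,r, \tag{6}$$

be a nonsingular system in $x_1,\dots,x_r\in\mathbb R^N$, with $N\times N$ blocks and $b$-bit integer entries. Let $f$ be a polynomial in $N$ variables, of degree at most $d$ (where $d\ge1$), with $b$-bit integer coefficients. Put $\nu=\binom{N+d}{d}$. Then $f(x_1),\dots,f(x_r)$ can be computed, each with relative error at most $2^{-t}$, at cost $\nu^{O(1)}\widetilde O(r(b+t))$.

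The proof occupies the rest of this section.

### 6.1 Exact relations on subtrees

The graph of (6) is balanced, and we may assume that it is connected. Orient it as in Section 4, and let $y_k$ be the value of $f$ at the head of edge $k$. These are the $r$ numbers we want. Choose a vertex $v$ on the cycle and redirect its incoming edge to a new vertex $v'$. This gives a tree with $r$ edges.

A tree with $m\ge2$ edges is the union of two subtrees that share one vertex and have at most $2m/3$ edges each; it suffices to group the branches at a centroid. Splitting recursively gives a binary hierarchy of subtrees, which we call *clusters*. There are fewer than $2r$ clusters. If $|I|$ denotes the number of edges of $I$, then $\sum_I|I|=O(r\log 2r)$.

For a cluster $I$, let $\mathcal W_I$ be the solution space of

$$M_kx_{\alpha_k}+M'_kx_{\beta_k}=\xi g_k,\qquad k\in I.$$

The variables are the scalar $\xi$ and the vectors at the $|I|+1$ vertices of $I$. The scalar equations are independent, because they are independent even after setting $\xi=0$ and identifying $v'$ with $v$. Thus $\dim\mathcal W_I=N+1$.

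For $k\in I$, let $f_k$ be the form $\xi^df(x/\xi)$, where $x$ is the vector at the head of $k$. We regard $f_k$ as an element of the $\nu$-dimensional space of forms of degree $d$ on $\mathcal W_I$. A linear relation among the $f_k$ on $\mathcal W_I$ also holds on $\mathcal W_J$ for every cluster $J\supset I$, and it holds for the values $y_k$.

**Lemma 15.** After preprocessing of cost $\nu^{O(1)}\widetilde O(rb)$, the following holds for a known integer $h=\nu^{O(1)}b$.

(a) Let $k\in I$, and let $B\subset I$ index independent forms on $\mathcal W_I$. At cost $\nu^{O(1)}\widetilde O(|I|b)$ one can decide whether $f_k=\sum_{j\in B}c_jf_j$ on $\mathcal W_I$ for some $c_j$, and find them exactly. They satisfy $\sum_j|c_j|\le2^{h|I|-5}$.

(b) Any single $y_k$ can be computed exactly at cost $\nu^{O(1)}\widetilde O(rb)$.

*Proof.* A *chart* of $I$ is a set of $N+1$ scalar variables that are coordinates on $\mathcal W_I$. Every other variable of $I$ is a rational linear combination of these. By Cramer's rule and Hadamard's inequality, the coefficients have $O(N|I|(b+\log 2N))$ bits.

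We construct charts from the bottom up. If $I$ has children $I_1,I_2$, then $\mathcal W_I$ consists of the pairs in $\mathcal W_{I_1}\times\mathcal W_{I_2}$ that agree on $\xi$ and on the common vertex. Exact elimination on these $N+1$ conditions selects a chart of $I$ from the charts of the children. It also gives matrices expressing those charts in the new one.

To express any variable in the chart of a cluster, we multiply the $O(\log 2r)$ matrices on the way up from a single edge, reducing fractions at each step. Each intermediate result expresses a variable in a chart, so it obeys the size bound above. This operation, and the construction of a chart, cost $N^{O(1)}\widetilde O(|I|b)$.

Substituting into $f$ gives the $\nu$ coefficients of $f_k$, each with $\nu^{O(1)}|I|b$ bits. Part (a) follows by exact elimination and Cramer's rule. For (b), impose $\xi=1$ and $x_v=x_{v'}$ in the chart of the whole tree. $\square$

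### 6.2 Random insertion

We need integer measures of the sizes of the $y_k$ that do not depend on rounding errors. Let $\tau=t+\lceil\log_2r\rceil+c$, for a large constant $c$. Choose $\theta$ uniformly among the multiples of $2^{-\tau}$ in $[1,2)$, and define the *keys*

$$\kappa_k=\lfloor\log_2(\theta|y_k|)\rfloor,$$

with $\kappa_k=-\infty$ if $y_k=0$. For $y_k\ne0$ we have $2^{\kappa_k-1}<|y_k|<2^{\kappa_k+1}$.

An approximation with relative error $2^{-\tau}$ determines $\kappa_k$, unless $\theta|y_k|$ is within relative distance $O(2^{-\tau})$ of a power of two. The probability that this happens for some $k$ is $O(r2^{-\tau})\le1/2$. If the algorithm ever meets such an approximation that does not determine its key, it restarts.

We insert the edges in a uniformly random order, independent of $\theta$. When $k$ is inserted, we call it *redundant in $I\ni k$* if, on $\mathcal W_I$, the form $f_k$ is a combination of forms $f_j$ with $j\in I$ inserted earlier and $\kappa_j\le\kappa_k$. Otherwise $k$ is *new in $I$*. An edge that is redundant in $I$ is redundant in all larger clusters.

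For each cluster we maintain a set $B_I$ of inserted edges of $I$, with two properties.

1. For every $\kappa\in\mathbb Z\cup\{-\infty\}$, the forms $f_j$ with $j\in B_I$ and $\kappa_j\le\kappa$ are a basis of the span of all inserted forms of $I$ with key at most $\kappa$.
2. For $j\in B_I$ we know $\kappa_j$, and we know $y_j$ with relative error at most $2^{-p_I}$, where $p_I=\tau+3h|I|$.

**Lemma 16.** If these properties hold when $k\in I$ is inserted, then at cost $\nu^{O(1)}\widetilde O(\tau+|I|b)$ the algorithm either restarts or decides whether $k$ is redundant in $I$. If it is redundant, the algorithm obtains $\kappa_k$, and $y_k$ with relative error at most $2^{-q_I}$, where $q_I=\tau+2h|I|$.

*Proof.* Apply Lemma 15(a) with $B=B_I$. If $f_k$ is not in the span, then $k$ is new. Otherwise let $\kappa=\max\{\kappa_j:c_j\ne0\}$, with $\max\emptyset=-\infty$. By property 1, $k$ is redundant exactly when $\kappa_k\ge\kappa$. If $\kappa=-\infty$, then $y_k=0$ and $k$ is redundant.

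Otherwise we evaluate $\sum c_jy_j$ from the stored values. Their errors contribute at most $2^{h|I|-5}\,2^{\kappa+1}\,2^{-p_I}=2^{\kappa-4-q_I}$. Working in fixed point, in units of $2^\kappa$ and with $O(p_I)$ bits, we obtain a number $z$ with

$$|z-y_k|\le2^{\kappa-3-q_I}.$$

If $|z|<2^{\kappa-2}$, then $|y_k|<2^{\kappa-1}$, so $\kappa_k<\kappa$ and $k$ is new. If $|z|\ge2^{\kappa-2}$, then $|y_k|\ge2^{\kappa-3}$ and $z$ has relative error at most $2^{-q_I}$. In that case $z$ determines $\kappa_k$ or causes a restart. $\square$

To insert $k$, we start at the cluster $\{k\}$ and move upwards, applying Lemma 16, until we reach a cluster $I$ in which $k$ is redundant. If there is none, we compute $y_k$ by Lemma 15(b).

Every cluster $J$ below $I$ has $|J|\le2|I|/3$, and hence $p_J\le q_I$. So $y_k$ is now known accurately enough for all clusters in which $k$ is new, and in any case to at least $t$ bits.

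In each of those clusters we add $k$ to $B_J$. If $f_k$ was already in the span, we also remove an index $j$ with $c_j\ne0$ and largest key $\kappa$; here $\kappa>\kappa_k$. This preserves property 1:

- for thresholds below $\kappa_k$, nothing changes;
- for thresholds from $\kappa_k$ up to, but not including, $\kappa$, both the span and its basis gain $f_k$;
- for the remaining thresholds, we have made a basis exchange within the same span.

Clusters in which $k$ is redundant need no update. This proves correctness.

### 6.3 Computational cost

Fix $\theta$, a cluster $I$, and the set of the first $i$ inserted edges of $I$. Consider the members of this set that would be new if they were inserted last. Their forms are linearly independent, since in any nontrivial relation a term with the largest key would be redundant. So there are at most $\nu$ of them.

The $i$th inserted edge of $I$ is therefore new with probability at most $\nu/i$. The expected number of edges that are new in $I$ is at most $\nu(1+\ln r)$.

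Lemma 16 is applied once at each single-edge cluster. At any other cluster, it is applied only to edges that are new in one of the two children. Lemma 15(b) is applied only to edges that are new in the whole tree. Hence the expected cost of one run is

$$\nu^{O(1)}\sum_I\widetilde O(\tau+|I|b)=\nu^{O(1)}\widetilde O(r(b+t)).$$

A restart only shortens a run, and independent runs succeed with probability at least $1/2$. This completes the proof of Proposition 14. $\square$

## 7 Proofs of the main results

*Proof of Theorem 6.* Let $w=c\lceil b+t+\log_2(2n)\rceil$, for a large integer constant $c$.

*Step 1: passing to recurrences.* Replace each $S\in\{A_k,B_k,C_k,D_k\}$ by $S+\eta\Omega$, where $\eta$ is the largest power of two with $64n^3\eta\le2^{-t-3}$. By Lemma 5(a), after an expected constant number of draws and checks, the new matrix has an inverse of norm $2^{t+O(\log 2n)}$. We keep the same names for the new matrices.

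Now solve each equation for the unknown at its head. If that unknown is $X_{\beta_k}$, then

$$X_{\beta_k}^{s'_k}=(C_k^{-1}A_k)\,X_{\alpha_k}^{s_k}\,(B_kD_k^{-1})-C_k^{-1}E_kD_k^{-1}.$$

The other orientation is symmetric. Round the three coefficient matrices on the right to multiples of $2^{-w}$. For large $c$, this amounts to changing $A_k,B_k,E_k$ by at most $2^{-t-3}$, and it gives an equation

$$X_{\mathrm{head}(k)}=\Phi_k(X_{\mathrm{tail}(k)}) \tag{7}$$

with $\Phi_k$ of weight at most $w$. Equation (7) is equivalent to an equation of the form (1) whose coefficients are within $2^{-t-2}$ of the original ones.

*Step 2: the cycles.* Number the vertices and edges of a cycle as $1,\dots,m$. Apply Lemma 13 to $\Phi_m\circ\dots\circ\Phi_1$, with $\ell=12mw$. This gives an RRD $\widehat X_1$ and defines a matrix $X_1$. Its exact orbit $X_{k+1}=\Phi_k(X_k)$ satisfies

$$\widehat X_1\sim_{2^{-12mw}}X_1,\qquad X_1\sim_{2^{-12mw}}X_{m+1}.$$

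Lemma 11 gives RRDs $\widehat X_k\sim_{2^{-12w}}X_k$ for $k\le m$. By Lemma 4(b), $\Phi_k(\widehat X_k)\sim_{2^{-7w}}X_{k+1}$. Since $w$ is large, Lemma 4(a) now yields

$$\widehat X_{\mathrm{head}(k)}\sim_{2^{-6w}}\Phi_k(\widehat X_{\mathrm{tail}(k)}) \tag{8}$$

for every edge of the cycle, including the last one.

*Step 3: the other edges.* Moving away from the cycles, we apply Lemma 10 with $\ell=6w$ once for each edge. This gives (8) for all edges.

The total cost is $\widetilde O(n^3rw)$. The values of $\ell$ along any chain of dependent calls add up to $O(rw)$, so all exponents are $O(rw)$.

*Step 4: the backward error.* By (8) and Lemma 4(a),

$$\Phi_k(\widehat X_{\mathrm{tail}(k)})=(I+F)\widehat X_{\mathrm{head}(k)}(I+G)+\Delta,\qquad\|F\|,\|G\|,\|\Delta\|\le2^{-5w}.$$

Substitute the right-hand side for the head unknown in the equation of the form (1) that is equivalent to (7). The factors $I+F$ and $I+G$, or their images under $\star$, are absorbed into the two adjacent coefficients. The term containing $\Delta$ is absorbed into $E_k$. All coefficients have norm at most $2^w$, so these changes are at most $2^{-t-2}$. Thus (2) holds with $\|\Delta S\|\le2^{-t-1}$.

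Finally, round the outer factors of each RRD to $t+O(\log 2n)$ bits. Since they are well conditioned, the old product equals $(I+F_j)(U_j\Sigma_jV_j)(I+G_j)$, where $U_j,V_j$ are the rounded factors and $\|F_j\|,\|G_j\|\le2^{-t-2}$. Absorbing these factors changes each coefficient by at most $2^{-t-2}(\|S\|+2^{-t-1})$. The total change is at most $2^{-t}\max\{1,\|S\|\}$.

The last assertion follows because a nonzero Gaussian integer matrix has norm at least $1$. $\square$

*Proof of Theorem 7.* Let $r=2m$ and $z=2^{t/2}$, and put

$$\Pi=\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad A=z^2\Pi+z(I-\Pi),\qquad H=(1+\mathrm i)I.$$

With $X_{r+1}=X_1$, consider the system

$$AX_k-X_{k+1}=-H\quad(k\le m),\qquad X_k-z^3X_{k+1}=-z^3H\quad(k>m).$$

Any solution of (2) with $\delta=z^{-2}$ satisfies $\widehat X_{k+1}=P_k\widehat X_kQ_k+H_k$, where

$$Q_k=I+O(z^{-2}),\qquad H_k=H+O(z^{-2}),\qquad P_k=\begin{cases}A+O(1),&k\le m,\\ z^{-3}(I+O(z^{-2})),&k>m.\end{cases}$$

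For large $z$, the product $\|P_k\|\|Q_k\|$ is at most $2z^2$ in the first half of the cycle and at most $2z^{-3}$ in the second. Therefore

$$\sum_{k=0}^{r-1}\ \prod_{i=k+1}^r\|P_i\|\|Q_i\|=O(1/z).$$

So the map around the cycle is a contraction. This proves nonsingularity, and it gives $\widehat X_1=H+O(1/z)$.

For $k\le m$ we have $P_k=(I+O(1/z))A$. Hence $\|P_k^{-1}\|\|Q_k^{-1}\|\le2/z$ and $0<|\det P_k|\le2z^3$. For $j\le m$, write $\widehat X_{j+1}=P_j\cdots P_1\,Z\,Q_1\cdots Q_j$, where

$$Z=\widehat X_1+\sum_{k=1}^j(P_k\cdots P_1)^{-1}H_k(Q_1\cdots Q_k)^{-1}=H+O(1/z).$$

Since $j\le z$ and $\|z^{-2}A\|=1$, we also have $Q_1\cdots Q_j=I+O(1/z)$ and $z^{-2j}P_j\cdots P_1=\Pi+O(1/z)$. It follows that

$$z^{-2j}\widehat X_{j+1}=(1+\mathrm i)\Pi+O(1/z),\qquad0<|\det\widehat X_{j+1}|\le4(2z^3)^j.$$

By the first relation, all eight real and imaginary parts of the entries of $\widehat X_{j+1}$ are at least $z^{2j}/4$. As they have $p$-bit significands, they are integer multiples of $2^{-p-1}z^{2j}$. The nonzero determinant thus has modulus at least $2^{-2p-2}z^{4j}$. Comparing the two bounds gives $2p+4\ge j(t/2-1)$, and hence $p\ge jt/5$ for $t\ge50$. $\square$

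*Proof of Theorem 8.* Separating real and imaginary parts turns (1) into a nonsingular system (6), with $N=2n^2$ and $O(b)$-bit entries. Part (a) follows by applying Proposition 14 to each of the $N$ coordinate functions.

For (b), apply Proposition 14 to the real and imaginary parts of each of the at most $4^n$ minors of an $n\times n$ matrix. Here $d=n$ and $\nu\le(2n^2+1)^n$. We obtain all minors of all $X_j$ with relative error $2^{-t-cn}$, for a large constant $c$.

We pass from minors to a factorization as in [9]. Every entry of a Schur complement of $X_j$ is a quotient of two minors. So we can choose pivots within a factor $2$ of those of complete pivoting, and stop exactly when the Schur complement vanishes. This gives $X_j=U\Sigma V$, where $\Sigma$ is diagonal and $U,V$ are permuted unit triangular matrices with entries of modulus at most $2$. In particular, $\|U^{\pm1}\|,\|V^{\pm1}\|\le2^{O(n)}$.

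The nontrivial entries of the three factors are quotients of minors, so we know them with relative error $O(2^{-t-cn})$. The computed diagonal factor is $J\Sigma$, with $J$ diagonal and close to $I$. If $U_j,V_j$ are the computed outer factors, then $I+F_j=U_jJU^{-1}$ and $I+G_j=V^{-1}V_j$ satisfy the required bounds for large $c$. $\square$

## 8 Conclusions and future work

For nonsingular systems (1) with nonzero Gaussian integer coefficients, structured backward stability can be attained in $\widetilde O(n^3r(b+t))$ expected bit operations when the solution is kept in factored form. With entrywise floating point output, time quadratic in $r$ can be necessary. Entrywise relative accuracy can also be attained in time nearly linear in $r$, with a larger power of $n$.

These are complexity results. The algorithms rely on randomization and fast multiprecision arithmetic, and we have not implemented them. It would be useful to have a version of Theorem 6 whose cost does not depend on the exponent range of the data and which leaves zero coefficients unchanged. We also do not know whether the factor $(2n)^{O(n)}$ in Theorem 8(b) can be made polynomial.
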